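\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathbb I}
\newcommand{\MW}{\mathrm{MW}}
\newcommand{\eps}{\epsilon}

\title{Per-Queue Backlog Guarantees via Rate Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider single-hop networks of $n$ queues whose scheduler learns a service rate and never looks at the backlogs. Promponas et al.\ gave a stability theorem for one such policy, with static connectivity and bounded arrivals. We present a rate-learning policy that bounds each queue separately, allows i.i.d.\ time-varying connectivity, and makes at most two max-weight computations per slot. Suppose that the conditional mean of the arrivals is a fixed vector $\lambda$, with $(1+\eps)\lambda$ in the capacity region and $\eps\in(0,1]$. The policy knows no statistics. Starting empty, every Bernoulli flow has mean backlog $O(\log(2n)/\eps)$ at all times and $O(1/\eps)$ after a learning period. The constants are absolute, even if the other flows have infinite variance. For large $n$ and $\eps\le 1/10$, we construct networks in which every policy that does not know $\lambda$ pays the factor $\log n$. We also show that, up to an order chosen by the designer, the backlog of an i.i.d.\ flow has the same finite moments as it would have with a server of its own.
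\end{abstract}

\section{Introduction}
\label{sec:intro}

A throughput-optimal policy keeps a network stable whenever that is possible. An application, however, sees only its own queue, and stability says little about the length of that queue. Ideally, the backlog of a flow would depend on the load and on the flow's own traffic, and not on how many other flows there are or how bursty they happen to be.

A small example shows that max-weight \cite{TE92} lacks this property. A hub link interferes with $n-1$ leaf links, which can all transmit together. Max-weight serves the hub only when its backlog is at least that of all the leaves combined. With Bernoulli arrivals at $80\%$ load, the mean backlog of the hub can therefore grow linearly in $n$ (Sec.~\ref{sec:exA}). If one leaf has arrivals of infinite variance, the mean delay at the hub is infinite \cite{MMT}. A scheduler that knew the arrival rates could avoid both problems by tossing a biased coin in every slot.

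This suggests learning the coin. The ``schedule as you learn'' (SYL) policy of Promponas, Valls, Nikolakakis, Kalogerias, and Tassiulas \cite{SYL} does so with dual averaging, and their main theorem states that the queues are strongly stable. That theorem gives no backlog bound, and it needs bounded arrivals and static connectivity. SYL also solves a convex program and decomposes a rate vector in every slot.

In this paper, we give a different rate-learning policy that removes these restrictions, and we determine the worst-case cost of learning. We assume i.i.d.\ channel states, and that the conditional mean arrivals are at most a fixed $\lambda$ with $(1+\eps)\lambda$ in the capacity region. Our contributions are:
\begin{itemize}
\item \emph{A bound for each queue at each time} (Theorem~\ref{th:main}a). Take an i.i.d.\ flow of rate $\lambda_i$ whose arrivals have second moment at most $b\lambda_i$, where $b\ge1$. Starting empty, its mean backlog is always $O(b\log(2nb)/\eps)$, and eventually $O(b/\eps)$. The constants are absolute, and nothing beyond the first moment is required of the other flows.

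\item \emph{Isolation from heavy tails} (Theorem~\ref{th:main}b). For $\alpha$ up to a design parameter $q$, the backlog of an i.i.d.\ flow has bounded $\alpha$-th moment if and only if its own arrivals have a finite $(1+\alpha)$-th moment. The policy is not told which flows are heavy-tailed.

\item \emph{A lower bound} (Theorem~\ref{th:lower}). For large $n$ and $\eps\le1/10$, there are networks in which every policy that does not know $\lambda$ lets some mean backlog reach $\Omega(b\log n/\eps)$, even if it observes the queues. This matches the upper bound when $b\le n$.

\item \emph{Zero waiting time for a chosen flow} (Corollary~\ref{co:priority}). With static $0/1$ schedules, any one Bernoulli flow can be served on arrival without weakening the bounds for the others. In \cite{SYL}, low latency for one flow is pursued with a heuristic.
\end{itemize}

Sec.~\ref{sec:related} reviews earlier work, and Sec.~\ref{sec:prelim} collects the probabilistic tools. Sec.~\ref{sec:formulation} describes the model. Sec.~\ref{sec:main} contains the policy, the theorems, and their limitations. Sec.~\ref{sec:examples} works out two examples, and Sec.~\ref{sec:conclusions} closes with open questions. The proofs are deferred to the Appendix.

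\section{Background and Related Work}
\label{sec:related}

The closest work is \cite{SYL}, from which we take the plan of randomizing over a learned running average. Other schedulers that learn without using backlogs as weights include the rate-based CSMA algorithm of \cite{JSSW} and the Frank--Wolfe scheme for utility maximization in \cite{Nee19}.

Most backlog bounds for general schedule sets concern a norm of the whole queue vector. This is true of the classical drift bounds \cite{TE92,Nee10}, and of the policy of Shah, Walton, and Zhong \cite{SWZ}, whose bound involves the number of constraints that define the capacity region. Liu, Tan, and Xu \cite{LTX25} study the minimax total backlog in finite time. Liang, Tang, and Xu \cite{LTX26} obtain sharp bounds on the running maximum of the Euclidean norm, which necessarily depend on the geometry of the capacity region. They allow the conditional arrival rate to move within a contraction of that region, which we do not. Our bounds concern one queue at a given time and are free of the geometry. The transient cost of learning \emph{service} rates from bandit feedback is studied in \cite{FLW}. In our lower bound, by contrast, the service is known and every arrival is observed.

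Markakis, Modiano, and Tsitsiklis \cite{MMT} showed that max-weight passes infinite mean delay from heavy-tailed flows to light-tailed ones. Sharifnassab and Tsitsiklis \cite{ST} characterized a robust version of this effect. Max-weight-$\alpha$ \cite{MMT} and log-max-weight \cite{JMMT} protect the light-tailed flows, but their weights are chosen using knowledge of which flows are heavy-tailed. We are not aware of an earlier policy that protects them in arbitrary networks with unknown rates and unknown tails, or of an earlier per-queue bound of the form \eqref{eq:main} in this generality.

Several of our ingredients come from online learning. The product update is due to Cesa-Bianchi, Mansour, and Stoltz \cite{CMS}, and mixing over step sizes follows Koolen and van Erven \cite{KvE}. Averaging best responses to multiplicative weights is the method of Freund and Schapire \cite{FS}, and related potentials are used for stochastic resource allocation in \cite{DJSW}. Drawing a random past iterate is an online-to-batch conversion \cite{CCG}. Products of this kind serve as sequential tests of a mean in \cite{WR}, and the robustness gained by taking logarithms of the observations goes back to Catoni \cite{Cat}. Our own part is the way the restarts and step sizes are tied to an unknown capacity margin, and the queueing analysis that results.

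\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

We write $x\preceq y$ for the component-wise order, $[x]^+$ for the positive part, and $\I\{\cdot\}$ for an indicator. Component $i$ of a vector $x_k$ is $x_{k,i}$. For a random variable $X$, let $\|X\|_p:=(\E|X|^p)^{1/p}$, and let $\E[X;E]$ be its expectation on the event $E$. The history up to and including slot $k$ is $\F_k$. Calling an adapted sequence $X_k$ \emph{i.i.d.}\ includes the requirement that $X_k$ is independent of $\F_{k-1}$. The letter $C$ denotes absolute constants, and $\log$ is the natural logarithm.

\subsection{Stability and backlog of a queue}

A system of queues is \emph{strongly stable} if $\limsup_k\frac1k\sum_{j\le k}\E[Q_{j,i}]<\infty$ for every $i$. A scalar queue with $Q_1=0$ and $Q_{k+1}=[Q_k+Y_k]^+$ satisfies
\begin{align}
Q_k=\max_{1\le t\le k}\sum_{j=t}^{k-1}Y_j .
\label{eq:lindley}
\end{align}
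A nonzero initial backlog adds at most $Q_1$ to this.

If the $Y_j$ are i.i.d.\ with finite negative mean, then $Q_k$ increases stochastically to the supremum $Q_\infty$ of the random walk, which is finite a.s. We use two classical facts about it. Kingman's bound \cite{Kin} says that $\E[Q_\infty]\le\mathrm{Var}(Y_1)/(2|\E Y_1|)$. The Kiefer--Wolfowitz theorem \cite[Thm.~X.2.1]{Asm} says that, for $\alpha>0$, $\E[Q_\infty^\alpha]<\infty$ if and only if $\E[([Y_1]^+)^{1+\alpha}]<\infty$.

Our increments will be dependent. We say that an adapted sequence $X_j$ is \emph{dominated} by an integrable random variable $X$ if, a.s., $\E[\varphi(X_j)\mid\F_{j-1}]\le\E[\varphi(X)]$ for all $j$ and all convex $\varphi$. An i.i.d.\ sequence is dominated by its common law. A sequence in $[0,a]$ with conditional mean $\nu$ is dominated by $a$ times a Bernoulli$(\nu/a)$ variable, because a convex function lies below its chords. The classical bounds extend as follows.

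\begin{proposition}
\label{pr:kingman}
Let $X_j$ be dominated by $X$ with $\E X=0$. For $d\in(0,1]$ and $k\ge1$, set
\begin{align*}
\Phi:=\max_{1\le t\le t'\le k}\Big\{\sum_{j=t}^{t'-1}X_j-d(k-t)\Big\}.
\end{align*}
(a) $\E[\Phi]\le2\E[X^2]/d$.

\noindent(b) Let $\alpha>0$ and $\E|X|^{1+\alpha}<\infty$. If $\alpha<1$, suppose also that the $X_j$ are i.i.d.\ copies of $X$. Then $\E[\Phi^\alpha]\le Kd^{-\max\{\alpha,1\}}$, where $K$ depends only on $\alpha$ and on an upper bound for $\E|X|^{1+\alpha}$.
\end{proposition}

\subsection{Product weights}

Ville's inequality \cite{Vil} states that a nonnegative supermartingale that starts at or below $1$ ever reaches a level $x>0$ with probability at most $1/x$. It has the following standard consequence.

\begin{lemma}
\label{le:prod}
Let $Z_j\ge-1$ be adapted and square integrable, and let $\theta_j\in[0,1/2]$ be $\F_{j-1}$-measurable. There is a random variable $\xi\ge0$, with $\|\xi\|_p\le p$ for all $p\ge1$, such that for all $k$,
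\begin{align*}
\sum_{j=1}^k\E[\theta_jZ_j-2\theta_j^2Z_j^2\mid\F_{j-1}]\le\xi+\sum_{j=1}^k\log(1+\theta_jZ_j).
\end{align*}
\end{lemma}

\section{Problem Formulation}
\label{sec:formulation}

There are $n$ flows, each with its own queue. In slot $k$, the scheduler observes a channel state $\omega_k$ and picks a schedule $S_k$ from a finite nonempty set $\mathcal S(\omega_k)\subset[0,1]^n$. The upper limit $1$ only fixes the unit of traffic, and the set of channel states may be infinite. With arrivals $A_k\in\mathbf R^n_+$,
\begin{align*}
Q_{k+1}=[Q_k+A_k-S_k]^+,\qquad Q_1=0.
\end{align*}
The capacity region $\Lambda$ consists of the $x\in\mathbf R_+^n$ such that $x\preceq\E[s]$ for some random pair $(\omega,s)$, where $\omega$ has the law of $\omega_1$ and $s\in\mathcal S(\omega)$.

\begin{assumption}
\label{as:main}
The states $\omega_k$ are i.i.d. There are $\lambda\in\mathbf R^n_+$ and $\eps\in(0,1]$ such that $(1+\eps)\lambda\in\Lambda$ and $\E[A_k\mid\F_{k-1}]\preceq\lambda$ for all $k$.
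\end{assumption}

Within a slot, the flows may depend on one another and on $\omega_k$ in any way. Further conditions are placed only on the flow whose queue we want to bound. A flow with $\lambda_i=0$ has no traffic, so let $\lambda_i>0$. Flow $i$ is \emph{i.i.d.}\ if the $A_{k,i}$ are i.i.d.\ with mean $\lambda_i$. For $b\ge1$, it is \emph{$b$-regular} if $A_{k,i}$ is dominated by a variable with mean $\lambda_i$ and second moment at most $b\lambda_i$.

An i.i.d.\ flow of finite variance is $b$-regular for some $b$. Any flow with values in $[0,b]$ and conditional mean $\lambda_i$ is $b$-regular. In particular, Bernoulli flows are $1$-regular.

\subsection{Known statistics}
\label{sec:known}

Suppose that the pairs $(A_k,\omega_k)$ are i.i.d.\ and their law is known. We can then draw $S_k$ from a fixed distribution given $\omega_k$, so that $\mu:=\E[S_k]\succeq(1+\eps)\lambda$. For a $b$-regular flow, Kingman's bound gives
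\begin{align}
\E[Q_{k,i}]\le\frac{b\lambda_i+\mu_i}{2(\mu_i-\lambda_i)}\le\frac{2b}{\eps}\qquad\text{for all }k.
\label{eq:known}
\end{align}
This is our benchmark.

\subsection{Unknown statistics}

A learned rate vector is hard to implement when the connectivity varies, since it need not be a mixture of the schedules available in the current slot \cite[Sec.~V]{SYL}. We therefore learn a list of \emph{weight vectors}, each of which yields a schedule in every state. Fix a measurable choice
\begin{align*}
\MW(y,\omega)\in\arg\max_{s\in\mathcal S(\omega)}\langle y,s\rangle,
\end{align*}
and let $g(y):=\E[\MW(y,\omega_1)]$. By the definition of $\Lambda$,
\begin{align}
\langle y,g(y)\rangle\ge(1+\eps)\langle y,\lambda\rangle\qquad\text{for all }y\succeq0.
\label{eq:support}
\end{align}
Suppose that $y_1,\dots,y_k$ are determined before slot $k$. If we pick one of them uniformly at random and use its max-weight schedule, then
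\begin{align}
\bar\mu_k:=\E[S_k\mid\F_{k-1}]=\frac1k\sum_{j=1}^kg(y_j).
\label{eq:mubar}
\end{align}
This is the learned rate. The scheduler delivers it without computing or decomposing it.

\section{Main Results}
\label{sec:main}

\begin{algorithm}[t]
\caption{Learn and Replay}
\label{al:main}
\begin{algorithmic}
\State \textbf{Input:} $q\ge\log_2(4n)$ (by default, $q=\log_2(4n)$)
\State \textbf{Set:} $m=0$ and $w_{i,l}=2^{-l}/(3n)$ for $1\le i\le n$, $l\ge1$
\For{$k=1,2,\dots$}
\State 1) $\theta_{k,l}\gets2^{-l}\,\I\{2^l\le k\}$
\State 2) $y_{k,i}\gets\sum_l\theta_{k,l}w_{i,l}$; store $y_k$
\State 3) Draw $J_k$ independently, uniform on $\{1,\dots,k\}$
\State 4) Serve $S_k=\MW(y_{J_k},\omega_k)$
\State 5) $V_k\gets\MW(y_k,\omega_k)$; $\ Z_k\gets(1+2^{-m})A_k-V_k$
\State 6) $w_{i,l}\gets w_{i,l}(1+\theta_{k,l}Z_{k,i})$ for all $i,l$
\If{$\sum_{i,l}w_{i,l}\ge2^{5q}$}
\State $m\gets m+1$
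\State $w_{i,l}\gets2^{-|l-m|}/(3n)$ for all $i,l$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{al:main} runs in phases. In phase $m$, it supposes that the network could carry $1+2^{-m}$ times its traffic, and it tries to cover that inflated traffic with virtual schedules $V_k$. The weights of a flow grow when its virtual service falls behind. A large total weight is evidence that the margin is too ambitious, and the margin is then halved. The real schedule $S_k$ replays a random past weight vector.

In slot $k$, the weights with $2^l>k$ have their initial values for the current phase, and their sum has a closed form. A slot therefore costs two max-weight computations and $O(n\log(2k))$ arithmetic operations. With static connectivity, $S_k=V_{J_k}$, and one computation is enough.

Assumption~\ref{as:main} is in force throughout this section. Let $t_m$ be the first slot of phase $m$, with $t_m=\infty$ if that phase never starts. Let $\mathcal G_m$ be the history before slot $t_m$. Define
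\begin{align*}
m_0&:=\lceil\log_2(1/\eps)\rceil,\qquad \delta:=2^{-5q},\\
M&:=\max\big\{m_0,\ \sup\{m:t_m<\infty\}\big\},\qquad \kappa:=2^{-M}.
\end{align*}
The first step is to show that the final margin $\kappa$ is rarely much smaller than $\eps$. The update is linear in the arrivals, so this needs only their means.

\begin{lemma}
\label{le:phases}
For $m\ge m_0$, we have $\Prob(t_{m+1}<\infty\mid\mathcal G_m)\le\delta$ on $\{t_m<\infty\}$. Hence $\Prob(M\ge m_0+r)\le\delta^r$ for all $r\ge0$.
\end{lemma}

The next lemma bounds the time that the learned rate needs to exceed the arrival rate, and the total service missed until then. It is stated for a part $A'_k$ of the traffic of a flow, so that we can truncate heavy tails later.

\begin{lemma}
\label{le:rate}
Let $0\le A'_k\le A_{k,i}$ be adapted, with conditional mean $\lambda'>0$ and conditional second moment at most $b\lambda'$, where $b\ge1$. Set $e_k:=[(1+\kappa/4)\lambda'-\bar\mu_{k,i}]^+$. There is a random $T>0$ such that $e_k=0$ for all $k\ge T$, and
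\begin{align*}
\sum_{k\ge1}e_k\le3\kappa\lambda'T,\qquad\|T\|_q\le\frac{Cb(q+\log b)}{\eps^2\lambda'}.
\end{align*}
\end{lemma}

The learned rate and the backlog depend on the same past arrivals. For example, one burst can both lengthen a queue and end a phase. We therefore cannot use \cite[Prop.~1]{SYL}, which asks for increments that are independent of the backlog. The following lemma controls the dependence without requiring extra moments.

\begin{lemma}
\label{le:fluct}
In the setting of Proposition~\ref{pr:kingman}, let $B(d)$ be the bound on $\E[\Phi^\alpha]$ given by (a) (with $\alpha=1$) or by (b). Let $U:=\max_{1\le t\le k}\sum_{j=t}^{k-1}(X_j-d)$. For all $r\ge0$,
\begin{align*}
\E[U^\alpha;M=m_0+r]\le(r+1)^{1+\alpha}\,\delta^{[r-1]^+}B\Big(\frac d{r+1}\Big).
\end{align*}
\end{lemma}

Together, the three lemmas give our main result.

\begin{theorem}
\label{th:main}
Under Assumption~\ref{as:main}, Algorithm~\ref{al:main} has the following properties.

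\noindent(a) There is an absolute constant $C$ such that, for every $b$-regular flow $i$ and every $k\ge1$,
\begin{align}
\E[Q_{k,i}]\le\frac{Cb}{\eps}\Big(1+L\min\Big\{1,\frac{\tau_i}{k}\Big\}^{q-1}\Big),
\label{eq:main}
\end{align}
where $L:=q+\log b$ and $\tau_i:=CbL/(\eps^2\lambda_i)$.

\noindent(b) For every i.i.d.\ flow $i$, $\sup_k\Prob(Q_{k,i}>x)\to0$ as $x\to\infty$. Moreover, for every $\alpha\in(0,q]$,
\begin{align*}
\sup_k\E[Q_{k,i}^\alpha]<\infty\iff\E[A_{1,i}^{1+\alpha}]<\infty .
\end{align*}
\end{theorem}

Part (a) gives $\limsup_k\E[Q_{k,i}]\le Cb/\eps$, which is the benchmark \eqref{eq:known} up to a constant. With the default $q$ and $b\le n$, we have $L2^{1-q}\le2$. The bound is then $O(b\log(2n)/\eps)$ at all times and $O(b/\eps)$ from slot $2\tau_i$ onward. In part (b), the moment condition on the arrivals is necessary under every policy.

Theorem~\ref{th:main} covers the setting of \cite[Thm.~1]{SYL}. There, the connectivity is static, the arrival and service vectors lie in finite sets (which we take to be nonnegative), and $\lambda+\eta\mathbf 1\in\Lambda$ for some $\eta>0$. After rescaling the unit of traffic, $\lambda\preceq\mathbf 1$, so Assumption~\ref{as:main} holds with $\eps=\eta$, and every flow with traffic is regular.\footnote{We read the hypothesis $\E[A_k]=\lambda$ of \cite{SYL} as holding conditionally on the past, which is how its proof uses it. Some such condition is needed. If $A_k=A_1$ for all $k$, and $A_1\notin\Lambda$ with positive probability, then no policy is stable.} Thus \eqref{eq:main} implies strong stability, from any initial backlog.

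Next, we show that the factor $\log n$ cannot be removed.

\begin{theorem}
\label{th:lower}
There are absolute constants $c>0$ and $n_0$ for which the following holds. Let $n\ge n_0$, $\eps\in(0,1/10]$, and $b\ge1$. There are a static schedule set $\mathcal S\subset\{0,1\}^n$ and $n-1$ arrival laws such that:
\begin{itemize}
\item[(i)] Each law satisfies Assumption~\ref{as:main}, with mutually independent, i.i.d., $b$-regular flows of rate at least $1/4$.
\item[(ii)] For every causal policy that is not told which law is in force, there are a law and a flow $i$ with
\begin{align*}
\E[Q_{k+1,i}]\ge\frac{c\,b\log n}{\eps}\quad\text{at }k=\Big\lfloor\frac{b\log(n-2)}{172\,\eps^2}\Big\rfloor .
\end{align*}
\end{itemize}
The policy may be randomized, may know $\eps$, $b$, and the list of laws, and may observe all past and current arrivals and backlogs.
\end{theorem}

On these same networks, \eqref{eq:known} holds when $\lambda$ is known. So, in the range of Theorem~\ref{th:lower} and for $b\le n$, the best possible all-time bound on the mean of each queue is $\Theta(b\log n/\eps)$, and the logarithm is the price of not knowing $\lambda$. The learning time $\tau_i$ also has the optimal order when the rates are bounded below by a constant.

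Since the channel state may be correlated with the arrivals, we can encode a priority rule as a channel state.

\begin{corollary}
\label{co:priority}
Let $\mathcal S\subset\{0,1\}^n$ be static, and let flow $1$ be i.i.d.\ Bernoulli, with $A_{k,1}$ observed before $S_k$ is chosen. Run Algorithm~\ref{al:main} with $\omega_k:=A_{k,1}$ and $\mathcal S(\omega):=\{s\in\mathcal S:s_1\ge\omega\}$. Then $Q_{k,1}=0$ for all $k$, and Theorem~\ref{th:main} holds with the same $\eps$.
\end{corollary}

We can also save memory by accepting a longer transient.

\begin{corollary}
\label{co:sparse}
Let $p\le q$ be a positive integer. Perform the $j$-th learning step (everything except steps 3 and 4, with $j$ in place of $k$) on the data of slot $j^p$. In slot $k$, draw $J_k$ from $\{1,\dots,\lfloor k^{1/p}\rfloor\}$. Then only $\lfloor k^{1/p}\rfloor$ vectors are stored by slot $k$, and every $b$-regular flow satisfies $\sup_k\E[Q_{k,i}]<\infty$ and $\limsup_k\E[Q_{k,i}]\le Cb/\eps$.
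\end{corollary}

The three limitations listed in \cite{SYL} were the decomposition, the convex program, and static connectivity. Algorithm~\ref{al:main} avoids them, but it has limitations of its own:
\begin{itemize}
\item[(i)] With time-varying connectivity, the stored list grows without bound. With static connectivity, one counter for each distinct virtual schedule suffices.
\item[(ii)] The analysis is for single-hop networks, i.i.d.\ channel states, and a fixed $\lambda$. Unlike SYL, the policy does not steer the rate toward the minimizer of a given objective.
\item[(iii)] The optimality is in the worst case over networks, and the constants are not optimized. On a particular network, max-weight may have a smaller total backlog. When $b$ is superpolynomial in $n$, there is a gap between $\log(nb)$ and $\log n$.
\end{itemize}

\section{Analytical Examples}
\label{sec:examples}

\subsection{Example A}
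\label{sec:exA}

In the hub network of Sec.~\ref{sec:intro}, let the arrivals be independent Bernoulli variables, with rate $0.6$ at the hub and $0.2$ at each leaf. Then $\eps=1/4$. Under Algorithm~\ref{al:main} with the default $q$, every mean backlog is $O(\log n)$ at all times, and $O(1)$ after $O(\log n)$ slots.

Under max-weight with weights $Q_k$, the mean hub backlog has limit superior at least $(n-1)/100$ when $n\ge161$. To see this, we may assume that the mean is bounded. The hub is then served in an expected long-run fraction of at least $0.6$ of the slots. Hence it is served in both slots $j$ and $j+1$ for an expected fraction of at least $0.2$ of the indices $j$. For such a $j$, the hub backlog in slot $j+1$ is at least the number of leaf arrivals in slot $j$. By Chebyshev's inequality, that number is below $(n-1)/10$ with probability at most $16/(n-1)\le0.1$. The claim follows.

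\subsection{Example B}

Experiment B of \cite{SYL} concerns a $3\times3$ cross-bar switch with Bernoulli arrivals at load $0.98$, in which flow 1-2 is sensitive to latency. A token heuristic lowers the delay of that flow in simulation. Corollary~\ref{co:priority} applies to this switch with $\eps=1/49$. Every packet of flow 1-2 leaves in the slot in which it arrives, and every other flow with traffic satisfies \eqref{eq:main} with $b=1$. The same argument applies to switches of any size at any load below one.

\section{Conclusions}
\label{sec:conclusions}

Under Assumption~\ref{as:main}, a scheduler that never reads a backlog can eventually give each regular flow the bound \eqref{eq:known} for known statistics, up to an absolute constant, whatever the tails of the other flows. For bounded $b$, the transient costs a factor of order $\log n$, which no policy avoids in the worst case. We leave open whether the same bounds hold with bounded memory, or with Markov-modulated channels and arrivals.

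\appendix

\subsection{Proof of Proposition~\ref{pr:kingman}}

The variable $\Phi$ is a nonnegative convex function of $(X_1,\dots,X_{k-1})$, and so is $\Phi^\alpha$ for $\alpha\ge1$. Replace $X_{k-1},X_{k-2},\dots,X_1$, in this order, by copies of $X$ that are independent of everything else. By domination, no replacement decreases the expectation. We may therefore assume in all cases that the $X_j$ are i.i.d.\ copies of $X$.

Since $k-t'\le k-t$, the expression in braces is at most
\begin{align*}
\sum_{j=t}^{k-1}\Big(X_j-\frac d2\Big)+\sum_{j=t'}^{k-1}\Big(-X_j-\frac d2\Big).
\end{align*}
Thus $\Phi$ is at most the sum of two queues of the form \eqref{eq:lindley}, with increments $Y_j=\pm X_j-d/2$. Let $R_k$ be either of them. Kingman's bound gives $\E[R_k]\le\E[X^2]/d$, which proves (a).

For (b), Taylor's theorem gives, for $x\ge0$ and $y\in\mathbf R$,
\begin{align*}
|x+y|^{1+\alpha}&\le x^{1+\alpha}+(1+\alpha)x^\alpha y\\
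&\quad+K_\alpha\big(|y|^{1+\alpha}+\I\{\alpha>1\}x^{\alpha-1}y^2\big).
\end{align*}
For $\alpha\le1$, this uses that the derivative of $|\cdot|^{1+\alpha}$ is $\alpha$-H\"older. Put $x=R_k$ and $y=Y_k$, and take expectations. By stochastic monotonicity, $\E[R_k^{1+\alpha}]\le\E[R_{k+1}^{1+\alpha}]<\infty$. Together with Jensen's inequality, this yields
\begin{align*}
d\,\E[R_k^\alpha]\le K\big(1+\I\{\alpha>1\}\,\E[R_k^\alpha]^{1-1/\alpha}\big).
\end{align*}
Solving for $\E[R_k^\alpha]$ proves (b).

\subsection{Proof of Lemma~\ref{le:prod}}

Let $c_j$ be the $j$-th term on the left-hand side. For $x\ge-1/2$, we have $(1+x)^{-1}\le1-x+2x^2$. Hence
\begin{align*}
\E[(1+\theta_jZ_j)^{-1}\mid\F_{j-1}]\le1-c_j\le e^{-c_j}.
\end{align*}
So $\prod_{j\le k}e^{c_j}/(1+\theta_jZ_j)$, $k\ge0$, is a nonnegative supermartingale that starts at $1$. Let $\xi$ be the logarithm of its supremum. Ville's inequality gives $\Prob(\xi>x)\le e^{-x}$, and so $\E[\xi^p]\le\Gamma(p+1)\le p^p$.

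\subsection{Proof of Lemma~\ref{le:phases}}

Let $W:=\sum_{i,l}w_{i,l}$. The weights stay positive, since $Z_{k,i}\ge-1$ and $\theta_{k,l}\le1/2$. Each phase starts with $W\le1$, since $\sum_l2^{-|l-m|}\le3$. Step 6 changes $W$ by exactly $\langle y_k,Z_k\rangle$.

In a phase $m\ge m_0$, we have $2^{-m}\le\eps$. The vector $y_k$ and the phase of slot $k$ are $\F_{k-1}$-measurable, so \eqref{eq:support} gives
\begin{align*}
\E[\langle y_k,Z_k\rangle\mid\F_{k-1}]\le\langle y_k,(1+\eps)\lambda-g(y_k)\rangle\le0.
\end{align*}
Thus, conditionally on $\mathcal G_m$, the total weight is a nonnegative supermartingale when started at $t_m$ and frozen just before the next reset. By Ville's inequality, it reaches $2^{5q}$ with probability at most $\delta$. The second claim follows by induction on $r$.

\subsection{Proof of Lemma~\ref{le:rate}}

Write $g_j$ for component $i$ of $g(y_j)$, so that $g_j=\E[V_{j,i}\mid\F_{j-1}]$. Note that $\lambda'\le\lambda_i\le1$ and $q\ge2$.

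\emph{Step 1: one phase and one step size.} Fix $m\ge0$ and $l\ge1$, and let $\theta:=2^{-l}$. Apply Lemma~\ref{le:prod} to
\begin{align*}
Z'_j:=(1+2^{-m})A'_j-V_{j,i},
\end{align*}
with step $\theta_{j,l}$ in the slots of phase $m$ and step $0$ elsewhere. Call the resulting variable $\xi_{m,l}$. Since $(Z'_j)^2\le4(A'_j)^2+V_{j,i}$,
\begin{align}
&\E[Z'_j-2\theta(Z'_j)^2\mid\F_{j-1}]\notag\\
&\quad\ge(1+2^{-m}-8\theta b)\lambda'-(1+2\theta)g_j\notag\\
&\quad\ge(1+2\theta)\big((1+2^{-m}-12\theta b)\lambda'-g_j\big).
\label{eq:drift}
\end{align}
The last step uses $2\theta(1+2^{-m})\le4\theta b$.

Let $P_m(k)$ be the set of slots $j\le k$ in phase $m$. Remove from it the slots $j<2^l$ and the slot that ends the phase, if present, and call the remaining set $P'$. At most $2^l$ slots are removed. If $P'$ is nonempty, then $w_{i,l}<2^{5q}$ after its last slot. We have $Z'_j\le Z_{j,i}$ in phase $m$, and $3n\le2^q$. Therefore
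\begin{align*}
\sum_{j\in P'}\log(1+\theta Z'_j)&\le\log\big(3n\,2^{|l-m|}2^{5q}\big)\\
&\le5q+|l-m|.
\end{align*}
Use Lemma~\ref{le:prod} at the last slot of $P'$, together with \eqref{eq:drift}. Each removed slot adds at most $2$ to the sum below, so for all $k$,
\begin{align}
&\sum_{j\in P_m(k)}\big((1+2^{-m}-12b\,2^{-l})\lambda'-g_j\big)\notag\\
&\qquad\le2^l\big(6q+|l-m|+\xi_{m,l}\big).
\label{eq:phase}
\end{align}
Almost surely, this holds for all $m$, $l$, and $k$ at once. We may thus choose $l$ as a function of $M$.

\emph{Step 2: all phases.} Let $\beta:=\lceil\log_2(48b)\rceil$. For integers $0\le h\le u$, put $l(m):=\beta+\min\{m,u-h\}$ and
\begin{align*}
D_h(u)&:=\sum_{m=0}^u2^{l(m)}\big(6q+\beta+h+\xi_{m,l(m)}\big),\\
D(u)&:=\sum_{h=0}^uD_h(u).
\end{align*}
Take $u=M$. For $m\le M$, we have $|l(m)-m|\le\beta+h$ and $12b\,2^{-l(m)}\le\max\{2^{-m},2^h\kappa\}/4$. Since $2^{-m}\ge\kappa$,
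\begin{align*}
2^{-m}-12b\,2^{-l(m)}\ge(3-2^h)\kappa/4 .
\end{align*}
Sum \eqref{eq:phase} over $m=0,\dots,M$ with $l=l(m)$, and divide by $k$. By \eqref{eq:mubar}, for all $k$ and all $0\le h\le M$,
\begin{align}
\bar\mu_{k,i}\ge\Big(1+\frac{(3-2^h)\kappa}4\Big)\lambda'-\frac{D_h(M)}k .
\label{eq:scales}
\end{align}

\emph{Step 3: the missed service.} Set $T:=4D(M)/(\kappa\lambda')$. With $h=0$, \eqref{eq:scales} shows that $e_k=0$ for $k\ge T$. It also shows that
\begin{align}
e_k\le2^h\kappa\lambda'+D_h(M)/k
\label{eq:ek}
\end{align}
for $h\le M$. For $h>M$, \eqref{eq:ek} holds with $D_h(M):=0$, because $e_k\le2\lambda'\le2^h\kappa\lambda'$.

For each $h\ge0$, apply \eqref{eq:ek} to the integers $k\in(4^{-h-1}T,4^{-h}T]$. There are at most $4^{-h}T$ of them, and their reciprocals sum to at most $4$. Therefore
\begin{align*}
\sum_ke_k\le\sum_{h\ge0}\big(2^{-h}\kappa\lambda'T+4D_h(M)\big)=3\kappa\lambda'T.
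\end{align*}

\emph{Step 4: the size of $T$.} Let $L:=q+\log b$. For fixed $u$ and $h$, we have $\sum_{m\le u}2^{l(m)}\le(h+2)2^{\beta+u-h}$. Minkowski's inequality and $\|\xi_{m,l}\|_{2q}\le2q$ give
\begin{align*}
\|D(u)\|_{2q}&\le2^{\beta+u}\sum_{h\ge0}(h+2)2^{-h}(8q+\beta+h)\\
&\le C2^ubL .
\end{align*}
On $\{M=u\}$, we have $T=2^{u+2}D(u)/\lambda'$. By the Cauchy--Schwarz inequality and Lemma~\ref{le:phases},
\begin{align*}
\E[T^q]\le\sum_{r\ge0}\delta^{r/2}\big(C4^{m_0+r}bL/\lambda'\big)^q .
\end{align*}
The ratio of this geometric series is $\delta^{1/2}4^q=2^{-q/2}\le1/2$. Since $4^{m_0}\le4/\eps^2$, the bound on $\|T\|_q$ follows.

\subsection{Proof of Lemma~\ref{le:fluct}}

Let $I_0$ be the set of slots before $t_{m_0+1}$. For $1\le a\le r$, let $I_a$ be the set of slots in phase $m_0+a$. With $d':=d/(r+1)$, define
\begin{align*}
U_a:=\max_{1\le t\le k}\sum_{j=t}^{k-1}\big(X_j\I\{j\in I_a\}-d'\big)\ge0 .
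\end{align*}
On $\{M=m_0+r\}$, the intervals $I_0,\dots,I_r$ partition the slots. On that event, $U\le\sum_aU_a$, and so $U^\alpha\le(r+1)^\alpha\sum_aU_a^\alpha$.

If $I_a$ has not started by slot $k$, then $U_a=0$. The event that it starts in a given slot $v\le k$ belongs to $\F_{v-1}$. On that event, wherever $I_a$ ends,
\begin{align*}
U_a\le\max_{v\le t\le t'\le k}\Big\{\sum_{j=t}^{t'-1}X_j-d'(k-t)\Big\}.
\end{align*}
Apply Proposition~\ref{pr:kingman} to $(X_j)_{j\ge v}$ conditionally on that event, and sum over $v$. By Lemma~\ref{le:phases}, $I_a$ is nonempty with probability at most $\delta^a$. Hence $\E[U_a^\alpha]\le\delta^aB(d')$. This is enough for $a=r$.

For $a<r$, the variable $U_a$ is $\mathcal G_{m_0+a+1}$-measurable on $\{t_{m_0+a+1}<\infty\}$. Given that history, phase $m_0+r$ starts with probability at most $\delta^{r-a-1}$, again by Lemma~\ref{le:phases}. Thus
\begin{align*}
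\E[U_a^\alpha;M=m_0+r]\le\delta^{r-a-1}\E[U_a^\alpha]\le\delta^{r-1}B(d').
\end{align*}
Summing over $a$ completes the proof.

\subsection{Proof of Theorem~\ref{th:main}}

We fix the flow and drop the index $i$. For $r\ge0$, let $E_r:=\{M=m_0+r\}$, and define the constants
\begin{align*}
\kappa_r:=2^{-m_0-r},\quad\nu_r:=\Big(1+\frac{\kappa_r}8\Big)\lambda,\quad d_r:=\frac{\kappa_r\lambda}{24}.
\end{align*}
Then $\eps2^{-r-1}\le\kappa_r\le\eps$ and $\nu_r\le(1+\eps)\lambda\le1$. Set
\begin{align*}
e^r_j:=[\nu_r-\bar\mu_j]^+,\qquad S^r_j:=\min\{1,\nu_r/\bar\mu_j\}S_j+e^r_j,
\end{align*}
where the minimum is $1$ if $\bar\mu_j=0$. The sequence $S^r_j$ is adapted, lies in $[0,2]$, and has conditional mean $\nu_r$. So $\nu_r-S_j^r$ is dominated by a centered variable that is bounded by $2$ in absolute value and has variance at most $2\nu_r\le4\lambda$.

Since $S_j\ge S^r_j-e^r_j$ and $\nu_r-\lambda=3d_r$,
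\begin{align*}
A_j-S_j&\le(A_j-\lambda-d_r)+(\nu_r-S^r_j-d_r)\\
&\quad+(e^r_j-d_r).
\end{align*}
By \eqref{eq:lindley}, for every $r$,
\begin{align}
Q_k\le U^A_r+U^S_r+U^e_r,
\label{eq:split}
\end{align}
where the three terms are the maxima \eqref{eq:lindley} formed from the three brackets. We use \eqref{eq:split} on the event $E_r$.

\emph{Part (a).} By Lemma~\ref{le:fluct} with $\alpha=1$, and since $\delta\le2^{-10}$,
\begin{align}
&\sum_{r\ge0}\E[U^A_r+U^S_r;E_r]\notag\\
&\quad\le\sum_{r\ge0}(r+1)^3\delta^{[r-1]^+}\frac{2(b+4)\lambda}{d_r}\le\frac{Cb}\eps .
\label{eq:steady}
\end{align}
Next, apply Lemma~\ref{le:rate} with $A'_k=A_k$. On $E_r$, we have $e^r_j\le e_j$. So the $e^r_j$ vanish for $j\ge T$, and their sum is at most $72d_rT$. In the maximum that defines $U^e_r$, a start $t\ge T$ gives at most $0$. A start $t<T$ gives at most $72d_rT-d_r(k-T)$. Hence, on $E_r$,
\begin{align*}
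U^e_r\le d_r[73T-k]^+\le\eps\lambda[73T-k]^+.
\end{align*}
Choose $C$ so that $\|73T\|_q\le\tau_i$. For $x\ge0$, we have $[x-k]^+\le\min\{x,x^q/k^{q-1}\}$. Thus
\begin{align*}
\sum_{r\ge0}\E[U^e_r;E_r]\le\eps\lambda\tau_i\min\{1,\tau_i/k\}^{q-1}.
\end{align*}
Since $\eps\lambda\tau_i=CbL/\eps$, this and \eqref{eq:steady} prove \eqref{eq:main}.

\emph{Part (b), tightness.} Choose $b_r\ge1$ so large that
\begin{align}
\lambda'_r:=\E[\min\{A_1,b_r\}]\ge(1-\kappa_r/16)\lambda .
\label{eq:trunc}
\end{align}
Then $(1+\kappa_r/4)\lambda'_r\ge\nu_r$. Lemma~\ref{le:rate}, with $A'_k=\min\{A_k,b_r\}$ and $b=b_r$, gives an a.s.\ finite $T_r$ such that $U^e_r\le3T_r$ on $E_r$ for all $k$.

For fixed $r$, the variable $U^A_r$ is stochastically smaller than the supremum of a random walk with negative drift. The mean of $U^S_r$ is bounded uniformly in $k$ by Proposition~\ref{pr:kingman}(a). Hence $\sup_k\Prob(\{Q_k>x\}\cap E_r)\to0$ as $x\to\infty$. Since $\Prob(E_r)\le\delta^r$, we may sum over $r$.

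\emph{Part (b), sufficiency.} Let $\E[A_1^{1+\alpha}]<\infty$. Below, $K$ denotes constants that do not depend on $k$ or $r$. By Lemma~\ref{le:fluct} and $\max\{\alpha,1\}\le q$,
\begin{align*}
\E[(U^A_r)^\alpha;E_r]\le K(r+1)^{1+2q}\,\delta^{[r-1]^+}2^{qr},
\end{align*}
which is summable in $r$. The same bound holds for $U^S_r$ with the exponent $\max\{\alpha,1\}$ in place of $\alpha$, and this controls its $\alpha$-th moment as well.

If $\alpha\ge1$, the flow is regular. As in part (a), $U^e_r\le3T$ on $E_r$, and $\E[T^\alpha]<\infty$.

If $\alpha<1$, we use $\E[[A_1-b_r]^+]\le\E[A_1^{1+\alpha}]/b_r^\alpha$. It shows that \eqref{eq:trunc} holds with $b_r=K2^{r/\alpha}$. Since $\lambda'_r\ge\lambda/2$ and $2\alpha\le q$, Lemma~\ref{le:rate} and the Cauchy--Schwarz inequality give
\begin{align*}
\E[T_r^\alpha;E_r]\le\delta^{r/2}\|T_r\|_q^\alpha\le K\delta^{r/2}2^r(r+1).
\end{align*}
This is also summable. In both cases, \eqref{eq:split} gives $\sup_k\E[Q_k^\alpha]<\infty$.

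\emph{Part (b), necessity.} Under any policy, $S_j\le1$. So $Q_k$ is at least the queue with i.i.d.\ increments $A_j-1$, whose mean is negative. If $\sup_k\E[Q_k^\alpha]<\infty$, then monotone convergence and the Kiefer--Wolfowitz theorem give $\E[A_1^{1+\alpha}]<\infty$.

\subsection{Proof of Theorem~\ref{th:lower}}

\emph{The network.} Call queues $1,\dots,N$ the leaves, where $N:=n-2$. Call the other two queues $u$ and $v$. Besides the zero vector, the schedules are:
\begin{itemize}
\item \emph{broadcast}, which serves all leaves and $v$;
\item \emph{unicast $i$}, which serves leaf $i$ and $u$, for $1\le i\le N$;
\item \emph{rest}, which serves $u$ and $v$.
\end{itemize}
Queues $u$ and $v$ have Bernoulli arrivals of rates $3/4-\eps$ and $1-5\eps$. A leaf of rate $x$ receives $b$ units with probability $x/b$, and nothing otherwise. Under the law $\Prob_0$, all leaves have rate $1/4$. The law $\Prob_i$, for $1\le i\le N$, differs only in that leaf $i$ has rate $1/4+4\eps$. All arrivals are independent, and all flows are $b$-regular.

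To check the load under $\Prob_i$, use broadcast with probability $(1+\eps)/4$ and unicast $i$ with probability $4\eps(1+\eps)$, and rest otherwise. These two probabilities sum to less than $1$. Each leaf receives exactly $1+\eps$ times its rate. Queues $u$ and $v$ receive
\begin{align*}
(3-\eps)/4&\ge(1+\eps)(3/4-\eps),\\
1-4\eps-4\eps^2&\ge(1+\eps)(1-5\eps).
\end{align*}
The rates under $\Prob_0$ are no larger, so (i) holds.

\emph{A neglected leaf.} Take $n_0$ so that $\log N\ge344$. Then $k\ge b/\eps^2$. It suffices to find a law and a queue with mean backlog at least $\eps k/2$ in slot $k+1$. We may therefore assume that $\E_0[Q_{k+1,v}]\le\eps k$.

Let $G_i$ count the uses of unicast $i$ in the first $k$ slots. No unicast serves $v$, and the service offered to $v$ is at least its arrivals minus $Q_{k+1,v}$. Hence
\begin{align*}
\sum_{i=1}^N\E_0[G_i]\le k-(1-5\eps)k+\eps k=6\eps k .
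\end{align*}
By Markov's inequality, there is a leaf $i$ for which the event $E:=\{G_i>\eps k\}$ has $\Prob_0(E)\le6/N$.

\emph{Change of measure.} The event $E$ is determined by the arrivals in the first $k$ slots and by the internal randomness of the policy. On these, the likelihood ratio of $\Prob_i$ to $\Prob_0$ has second moment, under $\Prob_0$, equal to
\begin{align*}
\Big(1+\frac{(4\eps/b)^2}{\frac1{4b}(1-\frac1{4b})}\Big)^k\le e^{86\eps^2k/b}\le\sqrt N .
\end{align*}
By the Cauchy--Schwarz inequality, $\pi:=\Prob_i(E)\le\sqrt6\,N^{-1/4}\le1/8$.

\emph{The backlog.} Let $Y$ be the total traffic that arrives at $i$ and $u$ in the first $k$ slots, minus $k$. Under $\Prob_i$, it has mean $3\eps k$ and variance at most $bk\le(\eps k)^2$. Unicast $i$ offers two units of service to this pair of queues, and every other schedule offers at most one. So $Q_{k+1,i}+Q_{k+1,u}\ge Y-G_i$. Since backlogs are nonnegative,
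\begin{align*}
&\E_i[Q_{k+1,i}+Q_{k+1,u}]\ge\E_i[Y-\eps k;E^c]\\
&\qquad=2\eps k(1-\pi)-\E_i[Y-3\eps k;E]\\
&\qquad\ge\eps k(2-2\pi-\sqrt\pi)\ge\eps k .
\end{align*}
One of the two queues thus has mean at least $\eps k/2$, which proves (ii).

\subsection{Proof of Corollary~\ref{co:priority}}

By construction, $S_{k,1}\ge A_{k,1}$, so queue $1$ stays empty. The states $\omega_k$ are i.i.d., so only the load condition needs checking. Let $s$ be a random element of $\mathcal S$ with $\E[s]\succeq(1+\eps)\lambda$. Then $\Prob(s_1=1)\ge\lambda_1>0$. By thinning the event $\{s_1=1\}$, we obtain a Bernoulli$(\lambda_1)$ variable $\omega\le s_1$. Since $s\in\mathcal S(\omega)$, the vector $(1+\eps)\lambda$ lies in the capacity region of the modified network.

\subsection{Proof of Corollary~\ref{co:sparse}}

The total weight does not change between learning steps. So Lemmas~\ref{le:phases} and~\ref{le:fluct} hold as before, and so do \eqref{eq:split} and \eqref{eq:steady}. Lemma~\ref{le:rate} holds with time counted in learning steps, where the history before step $j$ is $\F_{j^p-1}$.

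Hence, on $E_r$, we have $e^r_k=0$ for $k\ge T':=(T+1)^p$. Since $e^r_k\le1$ and $d_r\le1$, it follows that $U^e_r\le[2T'-\kappa\lambda_ik/24]^+$ on $E_r$. This bound is at most $2T'$, which is integrable because $p\le q$. It tends to $0$ a.s.\ as $k\to\infty$, and dominated convergence finishes the proof.

\end{document}
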